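\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Price of Arrow's Paradox in Data Exchange\\ with Shapley Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data that has been handed over cannot be taken back, and a recipient may learn its value only by receiving it. Algorithms for reciprocal and core-stable data exchange avoid this difficulty, known as Arrow's information paradox, by letting a trusted server evaluate hypothetical exchanges. The recent algorithm of Akrami and Ray Chaudhury starts from full sharing and only withdraws data. We ask how fair a stable exchange can be if the protocol is \emph{blind}: it may only release data, and it observes utilities only on data already released.

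We answer this question for Shapley sharing when every utility is a sum of monotone terms, each involving at most $d$ donors. Let $H_d=1+\frac12+\dots+\frac1d$. For lattice-submodular terms, a simple decentralized protocol reaches an exactly core-stable exchange. At all times it keeps each agent's credit between $1/d$ and $H_d$ times her utility, up to an additive $\eps$. For lattice-supermodular terms, the same protocol gives exact core stability and the lower bound $1/d$. It makes $O(n^3L/\eps)$ approximate share queries for $n$ agents with $L$-Lipschitz utilities. For every $d\ge2$, all three constants are optimal, and no finite upper bound is possible in the supermodular case. These impossibility results allow arbitrarily many agents, and hold even for randomized protocols judged only on their output. In contrast, if the utilities are known in advance and each is submodular or supermodular, every reciprocal exchange can be reached by releases alone, with exact reciprocity throughout.
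\end{abstract}

\section{Introduction}

\paragraph{Fair and stable data exchange.}
In a data exchange economy, agents give one another portions of their datasets and no money changes hands~\cite{Bhaskara,ACGM}. Each recipient's utility is divided among her donors as credit, typically by the Shapley value. An exchange is \emph{reciprocal} if every agent's total credit $C_i$ equals her utility $u_i$. It is \emph{core-stable} if no group can make all its members better off by trading on its own. Akrami et al.~\cite{ACGM} prove that the two properties are compatible. Akrami and Ray Chaudhury~\cite{AC} give an FPTAS for submodular utilities with polynomially bounded Lipschitz constant, and prove PPAD-hardness for supermodular utilities.

\paragraph{Arrow's paradox.}
The algorithm of~\cite{AC} is based on the discovery that decreases suffice. It evaluates the exchange in which everyone shares everything, and then withdraws data. This is possible only inside a server that can evaluate every dataset on every task, as is assumed in~\cite{Bhaskara,ACGM}. Without such a server, the participants face the problem described by Arrow~\cite{Arrow}: to learn what information is worth one must receive it, and then one has it.

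We therefore ask whether \emph{increases} suffice. A \emph{blind} protocol starts with no sharing, releases data irrevocably, and can evaluate an agent's utility only on data that she has received. It may release arbitrarily small portions and adapt to what it observes. How close to reciprocal can such a protocol stay, if it must end in the core?

Reciprocity can fail in two directions. An agent is \emph{exploited} if her credit is much larger than her utility, and she \emph{free-rides} if it is much smaller. The best guarantees depend on the \emph{order} $d$ of the utilities, which is the largest number of donors involved in one additive term. For example, a coverage utility has order $d$ if each record is held by at most $d$ donors. Every utility has order at most $n$.

\paragraph{Our contributions.}
Throughout, credit is assigned by the Shapley value, utilities are monotone and Lipschitz, and agents report their observations truthfully.
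\begin{enumerate}
\item \emph{A blind protocol.} One protocol, which does not know $d$, reaches an exactly core-stable exchange with $O(n^3L/\eps)$ approximate share queries. At every step it satisfies the three finite bounds in the following table, up to an arbitrarily small additive error (Theorem~\ref{thm:protocol}).
\begin{center}
\begin{tabular}{l|cc}
Utilities of order $d\ge2$ & Exploitation $C_i/u_i$ & Free riding $u_i/C_i$\\ \hline
Submodular terms & $H_d$ & $d$\\
Supermodular terms & unbounded & $d$
\end{tabular}
\end{center}
In particular, exact stability and a one-sided fairness guarantee are efficiently attainable on the PPAD-hard instances of~\cite{AC}.

\item \emph{Matching lower bounds.} When the number of agents is unrestricted, no entry of the table can be improved (Theorem~\ref{thm:lower}). This holds for randomized protocols that pursue only that entry, need only approximate stability, and are judged only at termination. Thus blind protocols achieve stability and reciprocity to every accuracy at order one, and fail to do so at order two.

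\item \emph{Irrevocability alone costs nothing.} Suppose that each utility is submodular or supermodular and can be evaluated in advance. Then every reciprocal exchange is the endpoint of a nondecreasing path of reciprocal exchanges that starts with no sharing (Theorem~\ref{thm:informed}).
\end{enumerate}

The instances that approach $H_d$ have very many agents. As a function of $n$ alone, for submodular utilities and deterministic protocols, we show that the optimal free-riding ratio is $\Theta(n)$. The optimal exploitation ratio is $\Theta(\sqrt{\log n})$ on stars (Theorem~\ref{thm:star}). On general networks it lies between $\Omega(\sqrt{\log n})$ and $H_n$, and we leave this gap open.

\subsection{Technical Overview}

\paragraph{Why small steps are not enough.}
Shapley credit changes after it has been earned. If several donors deliver the same unit-value record in turn, the $s$-th is credited $1/s$ on arrival, and the earlier donors' credits fall to $1/s$ as well. Whatever was paid to them cannot be recovered. With complementary data the reverse happens: an early contribution can become valuable when it is too late to reward it.

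\paragraph{Overview of the protocol.}
We keep a ledger that records only the change in a donor's credit caused by her \emph{own} releases. An agent shares with anyone whose ledger balance is at least her own. This keeps all balances near zero. When the process stops, data is withheld only in the direction of decreasing balance, which implies core stability. The total that the ledger charges a recipient does not depend on the order of releases, because it is the Hart--Mas-Colell potential~\cite{HM} of her bundle. The constants arise from comparing this potential with her utility, and the ledger with the true credits.

\paragraph{Overview of the lower bounds.}
The adversary decides what a portion of data contains at the moment it is released. Against exploitation, it has each small block of records delivered $d$ times. After each pass it makes the remaining data of the main contributors worthless. The donors must then have been paid for almost $H_d$ times the value they finally provide. A single recipient does not give the tight bound, since a protocol can spread the loss along a trading cycle. We therefore arrange recipients in a deep tree whose root supplies the leaves. All but one of the steps of every cycle then incur the loss. A similar tree handles complements, and a complete bipartite graph handles free riding with substitutes.

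\subsection{Further Related Work}

The closest works are~\cite{AC,ACGM}. We use their model and their acyclicity criterion for stability. Our supermodular instances adapt the product of activation and signal functions in~\cite{AC}. Yang and Kandasamy~\cite{YK} design multi-round exchanges of replicable goods for a planner who knows the initial holdings. Hakim et al.~\cite{HPY} study reciprocity in quantities of data.

Gradual disclosure is a classical response to mistrust, both in cryptography~\cite{Blum} and in the economics of information~\cite{HS,BP}. Those works concern two parties. Online cooperative games~\cite{Ge,AGS} and time-aware data sharing~\cite{Chen} distribute the value of a common project among players who arrive over time. In our problem the protocol chooses the order of disclosure, and it can pay only with other data of unknown value.

Harmonic bounds on the Shapley potential are standard in cost sharing~\cite{Anshelevich,RS}. Our balancing lemma is a variant of the analysis of greedy carpool scheduling~\cite{FW,Ajtai}. Adversaries that repeatedly discard part of a population are familiar from online load balancing~\cite{ANR}.

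\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:protocol} gives the protocol and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:informed} treats utilities that are known in advance.

\section{Preliminaries}\label{sec:prelim}

An exchange among $n\ge2$ agents is a matrix $x\in[0,1]^{n\times n}$. The entry $x_{ij}$ is the fraction of $i$'s data that $j$ holds. Agent $j$ has a monotone utility $u_j:[0,1]^n\to[0,1]$ with $u_j(0)=0$, which is evaluated on the column $x_{\cdot j}$. Utilities are $L$-Lipschitz in each coordinate, for a known $L\ge1$. Write $z[S]$ for the bundle $z$ with its coordinates outside $S$ set to zero. The Shapley share of donor $i$ at recipient $j$ is
\[
c_{ij}(z)=\mathbb E\bigl[u_j(z[S\cup\{i\}])-u_j(z[S])\bigr],
\]
where $S$ is the set of predecessors of $i$ in a uniformly random ordering of $[n]$. These shares are nonnegative, sum to $u_j(z)$, and are linear in $u_j$. The share $c_{ij}$ is nondecreasing and $L$-Lipschitz in $z_i$, and is zero when $z_i=0$.

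The \emph{credit} of $i$ is $C_i(x)=\sum_jc_{ij}(x_{\cdot j})$, and her \emph{surplus} is $\Delta_i=C_i-u_i$. The surpluses sum to zero. An exchange is \emph{$\eps$-reciprocal} if $|\Delta_i|\le\eps$ for all $i$. It is \emph{$\eps$-core-stable} if every nonempty coalition $T$ has a member $i$ with $u_i(\one[T])\le u_i(x)+\eps$. The exact notions have $\eps=0$.

A function $w$ is \emph{submodular} if $w(z)+w(z')\ge w(z\vee z')+w(z\wedge z')$ for all $z,z'$, and \emph{supermodular} if the reverse inequality always holds. We use both words in this lattice sense.

\begin{definition}[Order]
A utility is \emph{submodular of order $d$} if it is a finite sum of terms, each of which is monotone, submodular, zero at $0$, and depends on at most $d$ coordinates. \emph{Supermodular of order $d$} is defined in the same way.
\end{definition}

Every submodular or supermodular utility has order $n$, with a single term.

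\begin{definition}[Blind protocol]
A \emph{blind protocol} starts from the identity matrix, in which each agent holds only her own data. In each step it raises one entry of $x$, or halts and outputs $x$. Its only access to $u_j$ is through the values $u_j(z)$ for bundles $z\le x_{\cdot j}$, where $x$ is the current exchange.
\end{definition}

The current Shapley shares depend only on such values, so a blind protocol may query them. As in~\cite{AC}, a \emph{share query at tolerance $\tau$} returns a share with additive error at most $\tau$. We need two known facts.

\begin{proposition}[\cite{ACGM,AC}]\label{prop:known}
\leavevmode
\begin{enumerate}
\item If $u_j$ is submodular, then $c_{ij}(z)$ is nonincreasing in $z_k$ for every $k\ne i$. If $u_j$ is supermodular, it is nondecreasing in these coordinates.
\item Suppose that $x_{ii}=1$ for all $i$, and that the digraph with an edge $i\to j$ whenever $x_{ij}<1$ is acyclic. Then $x$ is exactly core-stable.
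\end{enumerate}
\end{proposition}
\begin{proof}
The first statement holds for each marginal in the definition of $c_{ij}$. For the second, every coalition has a member with no incoming edge from the coalition. She already holds all of its data.
\end{proof}

\section{The Protocol}\label{sec:protocol}

\subsection{The ledger protocol}

Given $0<\eps\le1$, set
\[
\delta=\frac{\eps}{4n},\qquad M=\Bigl\lceil\frac L\delta\Bigr\rceil,\qquad \tau=\frac{\delta}{2M}.
\]
Algorithm~\ref{alg:ledger} releases data in portions of size $1/M$. A step involves only two agents and their balances, and the recipient can answer both queries from the data she holds. Eligible pairs may act in any order.

\begin{algorithm}[ht]
\caption{The ledger protocol}\label{alg:ledger}
\begin{algorithmic}[1]
\State $x\gets$ the identity matrix; $b_i\gets0$ for all $i$.
\While{some pair $i\ne j$ has $x_{ij}<1$ and $b_i\le b_j$}
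\State Query $c_{ij}$ at tolerance $\tau$, obtaining $a$.
\State $x_{ij}\gets x_{ij}+1/M$.
\State Query $c_{ij}$ at tolerance $\tau$, obtaining $a'$.
\State $t\gets\min\{\delta,\max\{0,a'-a\}\}$;\quad $b_i\gets b_i+t$;\quad $b_j\gets b_j-t$.
\EndWhile
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Invariants and correctness}

We first bound the balances. The slack in the next lemma will be used in Section~\ref{sec:informed}.

\begin{lemma}[Balancing]\label{lem:balance}
Let $b\in\mathbb R^n$ initially satisfy $\sum_ib_i=0$ and $|b_i|\le\delta$ for all $i$. Suppose that each step changes $b$ by nonnegative transfers of total amount at most $\delta$. Suppose also that a transfer goes from $k$ to $i$ only if $b_i\le b_k+2\delta$ before the step. Then $|b_i|\le2(n-1)\delta$ for all $i$ at all times.
\end{lemma}
\begin{proof}
Write $b(S)=\sum_{i\in S}b_i$. We show that $b(S)\le2\delta s(n-s)$ for every set $S$, where $s=|S|$. This holds initially. If a step increases $b(S)$, it contains a transfer from some $k\notin S$ to some $i\in S$. Before that step,
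\begin{align*}
2b(S)&=b(S\setminus\{i\})+b(S\cup\{k\})+b_i-b_k\\
&\le2\delta\bigl[(s-1)(n-s+1)+(s+1)(n-s-1)\bigr]+2\delta
=4\delta s(n-s)-2\delta.
\end{align*}
The step adds at most $\delta$ to $b(S)$, so the bound is preserved. Now apply it to singletons and their complements.
\end{proof}

For $i\ne j$, let $\ell_{ij}$ be the sum of the true increases in $c_{ij}$ over the steps so far that raised $x_{ij}$. We regard column $j$ as starting at zero, with a preliminary step that raises $x_{jj}$ to one. This defines $\ell_{jj}$ in the same way.

\begin{lemma}[Ledger and credit]\label{lem:ledger}
Let $u_j$ be submodular or supermodular of order $d$. At all times:
\begin{enumerate}
\item $u_j/d\le\sum_i\ell_{ij}\le H_du_j$;
\item in the submodular case, $\ell_{ij}/d\le c_{ij}\le\ell_{ij}$ for all $i$;
\item in the supermodular case, $\ell_{ij}\le c_{ij}$ for all $i$.
\end{enumerate}
\end{lemma}
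\begin{proof}
Fix the sequence of releases. All quantities are then linear in $u_j$, so it suffices to treat one term $w$. Let it depend on a set $T$ of $t\le d$ coordinates. Donors outside $T$ have zero share and zero ledger entry. The Hart--Mas-Colell potential of $w$ is
\[
P(z)=\sum_{\varnothing\ne S\subseteq T}\frac{(|S|-1)!\,(t-|S|)!}{t!}\,w(z[S]).
\]
For $i\in T$,
\[
P(z)-P(z[T\setminus\{i\}])
=\sum_{S\subseteq T:\,i\in S}\frac{(|S|-1)!\,(t-|S|)!}{t!}\bigl(w(z[S])-w(z[S\setminus\{i\}])\bigr)=c_{ij}(z).
\]
The subtracted potential does not depend on $z_i$. Raising $z_i$ therefore increases $P$ and $c_{ij}$ by the same amount. Summing over the releases gives $\sum_i\ell_{ij}=P(z)$ at the current bundle $z$. In $P$, the sets of size $s$ have total coefficient $1/s$, and $T$ itself has coefficient $1/t$. Monotonicity gives $w(z)/t\le P(z)\le H_tw(z)$, which proves (1).

The difference $c_{ij}-\ell_{ij}$ is the total change in $c_{ij}$ caused by other donors. Proposition~\ref{prop:known} gives its sign. This proves (3) and the upper bound in (2).

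For the lower bound in (2), consider a step that raises $z_i$. It increases $c_{ij}$ by an average of the increases in $w(z[S\cup\{i\}])$. By submodularity, each of these is at most the increase in $w(z[\{i\}])$. Hence $\ell_{ij}\le w(z[\{i\}])$. Donor $i$ comes first among $T$ with probability $1/t$, and all her marginals are nonnegative. Thus $c_{ij}(z)\ge w(z[\{i\}])/t\ge\ell_{ij}/d$.
\end{proof}

\begin{theorem}\label{thm:protocol}
Algorithm~\ref{alg:ledger} is blind. It returns an exactly core-stable exchange after $O(n^3L/\eps)$ releases and share queries, at tolerance $\Theta(\eps^2/(n^2L))$. After every step, every agent $i$ satisfies the following.
\begin{enumerate}
\item If all utilities are submodular of order $d$, then $u_i/d-\eps\le C_i\le H_du_i+\eps$.
\item If all utilities are supermodular of order $d$, then $u_i/d-\eps\le C_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
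All queries concern the current exchange, and there are at most $n^2M$ releases. At termination, $x_{ij}<1$ implies $b_i>b_j$. The digraph in Proposition~\ref{prop:known} is therefore acyclic, and the output is core-stable.

Lemma~\ref{lem:balance} gives $|b_i|\le2n\delta=\eps/2$. In each step the true increase in $c_{ij}$ lies in $[0,\delta]$, so the recorded amount is within $2\tau$ of it. An agent takes part in fewer than $2nM$ steps, and so her accumulated error is at most $4nM\tau=\eps/2$. Consequently,
\begin{equation}\label{eq:ledger}
\Bigl|\sum_j\ell_{ij}-\sum_j\ell_{ji}\Bigr|\le\eps.
\end{equation}
We combine this with Lemma~\ref{lem:ledger}. In the submodular case,
\[
C_i\le\sum_j\ell_{ij}\le\sum_j\ell_{ji}+\eps\le H_du_i+\eps,
\qquad
dC_i\ge\sum_j\ell_{ij}\ge\sum_j\ell_{ji}-\eps\ge u_i-\eps.
\]
The last inequality uses $\ell_{ji}\ge c_{ji}$. In the supermodular case,
$C_i\ge\sum_j\ell_{ij}\ge\sum_j\ell_{ji}-\eps\ge u_i/d-\eps$.
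\end{proof}

\section{Optimality of the Constants}\label{sec:lower}

We consider two one-sided requirements, each at a \emph{tolerance} $\eps$:
\[
(\mathrm E_\alpha)\quad C_i\le\alpha u_i+\eps\ \text{ for all }i,
\qquad\qquad
(\mathrm F_\beta)\quad u_i\le\beta C_i+\eps\ \text{ for all }i.
\]
Smaller constants give stronger requirements, so we may assume $\alpha,\beta\ge1$. A protocol \emph{fails} unless it halts with an $\eps$-core-stable exchange that meets the chosen requirement.

Section~\ref{sec:scripts} reduces each impossibility result to a finite game. Sections~\ref{sec:exploit}--\ref{sec:complements} give the adversary's strategies. We construct utilities without normalizing them, and the reduction rescales them.

\subsection{Scripts}\label{sec:scripts}

Fix a class of utilities, either submodular or supermodular of order $d$. Fix also a loop-free digraph $G$ on the agents and an integer $Q\ge1$. Only data sent along edges of $G$ will matter. On each edge, divide $[0,1]$ into $Q+1$ equal intervals. The first $Q$ are \emph{cells} and the last is the \emph{tail}. The \emph{fraction} of the $r$-th interval of $i\to j$ in a bundle $z$ of $j$ is
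\[
\min\{1,\max\{0,(Q+1)z_i-r+1\}\}.
\]
A \emph{history} $h$ is a sequence of distinct cells in which the cells of each edge appear in order, starting from the first. Let $x(h)$ be the exchange that releases exactly these cells. An edge is \emph{closed} if all its $Q$ cells appear in $h$, and \emph{open} otherwise.

\begin{definition}[Script]
A \emph{script of grain $g$} assigns to each history $h$ a profile $U^h$ of utilities in the class, such that:
\begin{enumerate}
\item each utility in $U^h$ is a function of the fractions of the cells in $h$, and is $g$-Lipschitz in each of them;
\item if $h'$ extends $h$, then setting the fractions of the additional cells to zero turns $U^{h'}$ into $U^h$.
\end{enumerate}
Given a requirement and a tolerance $0<\eta\le1$, call $h$ \emph{fair} if $x(h)$ meets the requirement under $U^h$. Call $h$ \emph{admissible} if all its prefixes, including $h$, are fair. The script \emph{wins} if every admissible history leaves a directed cycle of open edges.
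\end{definition}

By the second condition and monotonicity, the agents' utilities never decrease along a history.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $\lambda\ge1$ be the constant in the requirement. Suppose that a script on $n$ agents wins at tolerance $\eta$ and has grain $g\le\eta/(6\lambda n^2)$. Then there are $\eps>0$ and a finite family $\mathcal F$ of $n$-agent instances in the class, with $L=1$, such that:
\begin{enumerate}
\item every deterministic blind protocol fails on some member of $\mathcal F$;
\item for every $m$, every randomized blind protocol succeeds with probability at most $(1-1/|\mathcal F|)^m$ on some disjoint union of $m$ members of $\mathcal F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V$ be one more than the largest value of any utility in any $U^h$. For a history $h$ and a cycle $\Gamma$ of open edges, define $U^{h,\Gamma}$ from $U^h$ as follows. For each edge $i\to j$ of $\Gamma$, add to $u_j$ the fraction of that edge's tail, multiplied by $V$. The added terms are univariate, so the class is preserved. Let $\mathcal F$ consist of all the profiles $U^h$ and $U^{h,\Gamma}$. We prove failure at tolerance $\eta/2$. Dividing all utilities by $V(Q+1)$ then gives values in $[0,1]$, Lipschitz constant one, and
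\begin{equation}\label{eq:accuracy}
\eps=\frac{\eta}{2V(Q+1)}.
\end{equation}

\emph{Deterministic protocols.} An interval is \emph{touched} once its released fraction is positive. The adversary appends cells to a history $h$, one at a time, as they are touched. While $h$ is admissible, it answers according to $U^h$. If it reaches a first unfair history $h^*$, it answers according to $U^{h^*}$ from then on. By the second condition on scripts, its current profile agrees with all its earlier answers. The profile changes only finitely often. Hence a protocol that never halts against this adversary never halts on some member of $\mathcal F$. Suppose that it halts with output $x$.

If $h^*$ was reached, choose the instance $U^{h^*}$. On each edge, $x$ contains all cells of $h^*$ in full, except possibly the last one. For every recipient and every set of donors, the utilities at $x$ and $x(h^*)$ thus differ by at most $ng$. Shares differ by at most $2ng$, and credits by at most $2n^2g$. The violated inequality changes by at most $3\lambda n^2g\le\eta/2$, so $x$ violates the requirement at tolerance $\eta/2$.

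Otherwise, the final history $h$ is admissible and has an open cycle $\Gamma$. The tails on $\Gamma$ are untouched, so $U^{h,\Gamma}$ agrees with all answers. In this instance, each agent on $\Gamma$ has utility at most $V-1$ at $x$. She obtains at least $V$ if the agents on $\Gamma$ share fully among themselves. Hence $x$ is not $\eta/2$-core-stable.

\emph{Randomized protocols.} Draw $m$ components independently and uniformly from $\mathcal F$, and fix the protocol's random bits. Whenever an interval is touched, reveal the utilities on all bundles that use only touched intervals. This includes everything that a blind protocol can observe. Let $\mathcal F_a$ be the set of members consistent with what has been revealed in component $a$. Given the transcript, the components are independent and uniform on the sets $\mathcal F_a$.

Put $Z_a=1/|\mathcal F_a|$ if all revelations in component $a$ agree with those of the adversary above, and $Z_a=0$ otherwise. A new revelation in component $a$ changes only $Z_a$. Suppose that $Z_a>0$ and that $N$ members of $\mathcal F_a$ agree with the adversary's next revelation. Then $N\ge1$. The new value of $Z_a$ is $1/N$ with probability $N/|\mathcal F_a|$, and is zero otherwise. Thus $\prod_a(1-Z_a)$ is a martingale with boundedly many steps.

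At termination, each component with $Z_a>0$ has a member of $\mathcal F_a$ on which the output fails, by the deterministic argument. Failure in one component is failure in the union. The success probability is therefore at most
\[
\mathbb E\prod_a(1-Z_a)=(1-1/|\mathcal F|)^m.
\]
Averaging over the random bits shows that some fixed union satisfies the same bound.
\end{proof}

Each script below has an integer parameter $R$ and grain $O(1/R)$. Neither $n$ nor $\eta$ depends on $R$, so the condition on the grain holds for large $R$.

The next two scripts use \emph{coverage} utilities. When a cell is appended to the history, it is either declared blank or assigned one \emph{item} of its recipient. An item contributes $1/R$ times the largest fraction among the cells that carry it. This term is a maximum of nondecreasing univariate functions, so it is monotone and submodular. Its order is the number of donors who hold the item. At $x(h)$, the Shapley value divides $1/R$ equally among these donors. Every such rule is a script of grain $1/R$.

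\subsection{Exploitation with overlapping data}\label{sec:exploit}

A \emph{tree economy of depth $k\ge1$} is a rooted tree whose leaves are all at level $k$. The root is agent $0$ and is at level $0$. The digraph $G$ has an edge from each child to its parent, and an edge from the root to each leaf. Let $N_l$ be the number of agents at level $l$, and let $W_l$ be their total utility.

\begin{proposition}\label{prop:exploit}
For $1\le\alpha<H_d$, there are submodular scripts of order $d$ and arbitrarily small grain that win against $(\mathrm E_\alpha)$, with $n$ and $\eta$ independent of the grain.
\end{proposition}
\begin{proof}
Choose an integer $K\ge2$ with $\gamma=(1-1/K)H_d>\alpha$, and put $\theta=\alpha/\gamma$. Choose $k\ge1$ with $\alpha\theta^k\le1/2$, and put $\sigma=1/(9\alpha k)$. Build a tree economy from the root downward. For $l<k$, let $B_l=\lceil N_l/\sigma\rceil$, and give each agent at level $l$ exactly $K^{dB_l}$ children. Set $\eta=\sigma/n$. Let $R$ be a common multiple of the numbers $B_l$, and let $Q=dR$.

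\emph{The script.} Every cell from the root to a leaf carries a new item. An inner agent $v$ at level $l$ has $R$ items, divided into $B_l$ equal blocks. Form a list of length $dR$ by writing out the first block $d$ times, then the second block $d$ times, and so on. Each copy of a block is a \emph{phase}.

Initially all children of $v$ are \emph{live}. A cell from a live child carries the next item on the list. At the end of a phase, the $1/K$ fraction of the live children who delivered the fewest items in that phase remain live, with ties broken by index. The others \emph{retire}. Cells from retired children are blank, as are all cells into $v$ after the list is exhausted. There are $dB_l$ phases, so some child is always live. Each item has at most $d$ holders.

\emph{The loss at one recipient.} Fix an admissible history. At the end of the $s$-th phase of a block, each item of that block has at most $s$ holders. The children who retire at that moment delivered at least a $1-1/K$ fraction of the block in that phase. Their total credit is then at least $(1-1/K)/(sB_l)$.

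Each child $i$ satisfies $C_i\le\alpha u_i+\eta$ when she retires. She retires only once, and her utility does not decrease afterwards. If $t$ blocks have completed all their phases, then $u_v\le(t+1)/B_l$, and so
\[
\sum_{i\text{ child of }v}(\alpha u_i+\eta)\ \ge\ \frac{\gamma t}{B_l}\ \ge\ \gamma\Bigl(u_v-\frac1{B_l}\Bigr).
\]
Sum over level $l$, and use $N_{l+1}\eta\le\sigma$, $N_l/B_l\le\sigma$, and $\gamma>1$. This gives
\[
W_l\le\theta W_{l+1}+2\sigma\qquad(0\le l<k).
\]

\emph{The loss around a cycle.} The root's credit is $W_k$. Hence
\[
W_k\le\alpha W_0+\sigma\le\alpha\theta^kW_k+2\alpha k\sigma+\sigma\le\tfrac12W_k+3\alpha k\sigma.
\]
It follows that $W_k\le6\alpha k\sigma$, and that $W_l\le8\alpha k\sigma<1$ for every $l$. So every agent has utility less than one.

Every edge from the root to a leaf is therefore open. Every edge from a live child to its parent $v$ is also open: otherwise the list of $v$ would be exhausted, and $u_v$ would equal one. Descending from the root through live children to a leaf yields an open cycle.
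\end{proof}

\subsection{Free riding with overlapping data}\label{sec:freeride}

\begin{proposition}\label{prop:freeride}
For $1\le\beta<d$, there are submodular scripts of order $d$ on $2d$ agents, of arbitrarily small grain, that win against $(\mathrm F_\beta)$ at a fixed tolerance.
\end{proposition}
\begin{proof}
Let $G$ be the complete bipartite graph $K_{d,d}$, with edges in both directions. Put $\theta=\beta/d$, $\eta=(1-\theta)/(4d)$, and $Q=(d+1)R$.

The first $R$ cells of the history carry new items. After these cells, total utility and total credit both equal one. Some agent $i$ then satisfies
\begin{equation}\label{eq:victim}
u_i-\theta C_i\ge\frac{1-\theta}{2d}=2\eta.
\end{equation}
Fix the first such agent. Let $A$ be her side of the graph and $B$ the other side. From now on, all cells sent by or to $i$ are blank. For $k\in A\setminus\{i\}$ and $j\in B$, every cell on $j\to k$ carries a new item. The next cells on $k\to j$ carry, one by one, the items that $i$ gave to $j$, and the remaining cells are blank. Each recipient has $d$ donors, so the order is at most $d$.

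Fix an admissible history. If it has at most $R$ cells, all edges are open. Otherwise, each $k\in A\setminus\{i\}$ has supplied only items from among the first $R$. Hence $C_k\le1$ and $u_k\le\beta+\eta<d+1$. Every edge $j\to k$ is therefore open.

If there were no open cycle, all edges $k\to j$ would be closed. Every item supplied by $i$ would then have $d$ holders. Compared with~\eqref{eq:victim}, her utility would be unchanged and her credit divided by $d$. This gives $u_i-\beta C_i\ge2\eta$, which contradicts fairness.
\end{proof}

\subsection{Complementary data}\label{sec:complements}

Take a tree economy of depth $k$ in which every inner agent has $d\ge2$ children, and let $Q=2R$. The first $d-1$ children of $v$ to send $R$ cells to $v$ become \emph{helpers}, each at the moment she does so. The last child to do so becomes the \emph{carrier}. A cell is \emph{valuable} if both of the following hold:
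\begin{itemize}
\item it goes from the root to a leaf, or it is one of the last $R$ cells from a carrier to her parent;
\item its recipient is not a helper when the cell is appended.
\end{itemize}
Let $s_v$ be $1/R$ times the sum of the fractions of the valuable cells sent to $v$. For a helper $i$, let $a_i$ be the average fraction of her first $R$ cells. Define
\[
u_v=s_v\quad\text{for a leaf }v,
\qquad\qquad
u_v=s_v\prod_{i\text{ helper child of }v}a_i\quad\text{for an inner agent }v.
\]
A product of nonnegative nondecreasing functions of distinct coordinates is supermodular. An inner agent has utility identically zero until she receives a valuable cell, and by then all her helpers have been determined. So this is a supermodular script of order $d$ and grain $1/R$.

At $x(h)$ we have $u_v=s_v$ for all $v$. Each child of $v$ has credit $u_v/d$, since all $d$ children are needed for any value. The root has credit $W_k$. When an agent becomes a helper, her parent has utility zero, and her own utility never changes again.

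\begin{lemma}\label{lem:open}
In this script, every history at which all utilities are less than one has an open cycle.
\end{lemma}
\begin{proof}
The root is not a helper. Any inner agent $v$ who is not a helper has a child who is not a helper. If that child's edge were closed, she would be the carrier and would have sent $R$ valuable cells, giving $u_v=1$. We can thus descend along open edges to a leaf who is not a helper. All cells sent to that leaf are valuable, so her edge from the root is also open.
\end{proof}

\begin{proposition}\label{prop:complements}
For $1\le\beta<d$, this script wins against $(\mathrm F_\beta)$ for suitable $k$ and $\eta$. For $d=2$, $k=1$, and any $\alpha\ge1$, it wins against $(\mathrm E_\alpha)$ for suitable $\eta$. These choices do not depend on $R$.
\end{proposition}
\begin{proof}
For $(\mathrm F_\beta)$, put $\theta=\beta/d$ and choose $k\ge1$ with $\beta\theta^k\le1/2$. Put $\sigma=1/(6\beta k)$ and $\eta=\sigma/n$, and fix an admissible history. A helper had no credit when she became one, so her utility is at most $\eta$. Any other child of $v$ has utility at most $\theta u_v+\eta$, and there is only one such child if $u_v>0$. Hence $W_{l+1}\le\theta W_l+\sigma$. Fairness at the root gives
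\[
W_0\le\beta W_k+\sigma\le\beta\theta^kW_0+\beta k\sigma+\sigma\le\tfrac12W_0+2\beta k\sigma.
\]
So $W_0\le4\beta k\sigma$, and $W_l\le5\beta k\sigma<1$ for all $l$. Lemma~\ref{lem:open} applies.

For $(\mathrm E_\alpha)$, put $\eta=1/(6\alpha^2)$ and fix an admissible history. If $u_0>0$, there is a helper $i$. When she became one, the root had utility zero, so $u_i\le C_0\le\eta$. Her utility has not changed since, and thus $u_0/2=C_i\le2\alpha\eta$. In all cases, therefore, $u_0\le4\alpha\eta<1$ and $W_1=C_0\le5\alpha^2\eta<1$. Lemma~\ref{lem:open} applies again.
\end{proof}

\subsection{Impossibility}

\begin{theorem}\label{thm:lower}
Fix $d\ge2$, $p>0$, and one of the following combinations:
\begin{enumerate}
\item submodular utilities of order $d$, and $(\mathrm E_\alpha)$ with $\alpha<H_d$;
\item submodular utilities of order $d$, and $(\mathrm F_\beta)$ with $\beta<d$;
\item supermodular utilities of order $d$, and $(\mathrm F_\beta)$ with $\beta<d$;
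\item supermodular utilities of order $d$, and $(\mathrm E_\alpha)$ with any finite $\alpha$.
\end{enumerate}
Then there are $n$ and $\eps>0$ with the following property. For every randomized blind protocol, there is an $n$-agent instance in the class, with $L=1$, on which the probability of returning an $\eps$-core-stable exchange that meets the requirement at tolerance $\eps$ is less than $p$.

Against deterministic protocols, $n=2d$ suffices in case~(2), and $n=3$ suffices in case~(4).
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:reduction} to Propositions~\ref{prop:exploit}, \ref{prop:freeride}, and~\ref{prop:complements}, taking enough components in the randomized case. For case~(4), a utility of order two also has order $d$.
\end{proof}

Take $d=\lfloor n/2\rfloor$ in case~(2), adding an irrelevant agent if $n$ is odd, and take $d=n$ in Theorem~\ref{thm:protocol}. For $n\ge4$, the optimal deterministic free-riding ratio for submodular utilities then lies between $\lfloor n/2\rfloor$ and $n$.

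\subsection{Stars}

The trees in Proposition~\ref{prop:exploit} are enormous. We finish this section with a bound that grows with $n$ and holds at inverse-polynomial accuracy. In a \emph{submodular star}, each leaf values only the data of the center $0$. The center has a submodular utility for the data of the leaves.

\begin{theorem}\label{thm:star}
On submodular stars with $n$ agents, a deterministic blind protocol achieves exact core stability and $(\mathrm E_\alpha)$ with $\alpha=\sqrt{H_{n-1}}$, at any positive tolerance. Conversely, suppose that $\alpha\ge1$ and $\alpha^2+1<\frac16\lfloor\log_4(n-1)\rfloor$. Then, for some $\eps=1/\operatorname{poly}(n)$, every deterministic blind protocol fails for $(\mathrm E_\alpha)$ on some such star with $L=1$.
\end{theorem}
\begin{proof}
Let $\kappa=\sqrt{H_{n-1}}$. Run Algorithm~\ref{alg:ledger} with accuracy $\eps/\kappa$, after replacing $u_0$ by $u_0/\kappa$. Let $\ell$ refer to the original utilities, so that $\ell_{0i}=u_i$ for each leaf $i$. By~\eqref{eq:ledger} and Lemma~\ref{lem:ledger},
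\[
C_i\le\ell_{i0}\le\kappa u_i+\eps,
\qquad
C_0=\sum_{i\ne0}u_i\le\frac1\kappa\sum_{i\ne0}\ell_{i0}+\eps\le\kappa u_0+\eps.
\]
Rescaling a utility does not affect exact core stability.

For the lower bound, put $k=\lfloor\log_4(n-1)\rfloor$. Use $m=4^k$ leaves, with edges to and from the center, and make the other leaves irrelevant. Let $Q=R$ and $\eta=1/(m+\alpha)$. Each cell from the center adds $(\alpha+2)/R$ times its fraction to the recipient's utility.

All $m$ leaves start live, and the script has $k$ phases. A cell sent to the center is valuable if its donor is live and the last phase has not ended. Let $\rho_i\in[0,1]$ be $1/R$ times the sum of the fractions of $i$'s valuable cells. Define
\[
u_0=1-\prod_i(1-\rho_i),\qquad \mu=\sum_i\rho_i.
\]
The utility $u_0$ is monotone and submodular. Phase $s$ ends when $\mu$ reaches $2^s$ at $x(h)$. The half of the live leaves with the largest $\rho_i$ then retire, with ties broken by index. This is a script of grain $(\alpha+2)/R$.

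We can view $u_0$ as the expected coverage of one unit-value item that each leaf $i$ holds independently with probability $\rho_i$. Let $X_i$ count the holders other than $i$. Linearity of the Shapley value and Jensen's inequality give
\[
C_i=\rho_i\,\mathbb E\Bigl[\frac1{1+X_i}\Bigr]\ge\frac{\rho_i}{1+\mu}.
\]
The live leaves add at least $2^{s-1}$ to $\mu$ in phase $s$. Those who retire at its end therefore have total credit at least $2^{s-2}/(1+2^s)\ge1/6$ at that moment. If an admissible history completed all the phases, we would have
\[
\frac k6\le\alpha\sum_{i\ne0}u_i+m\eta=\alpha C_0+m\eta\le\alpha(\alpha+\eta)+m\eta=\alpha^2+1,
\]
where we used $u_0\le1$. This contradicts the hypothesis.

At every admissible history, therefore, $\mu<2^k$ and at least $2^{k+1}$ leaves are live. Some live leaf $i$ has $\rho_i<1$, so the edge $i\to0$ is open. The edge $0\to i$ is open because $u_i\le C_0\le\alpha+\eta<\alpha+2$. Thus the script wins. Lemma~\ref{lem:reduction} applies with $R=\operatorname{poly}(n)$. Its instances are submodular stars, and~\eqref{eq:accuracy} gives $\eps=1/\operatorname{poly}(n)$.
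\end{proof}

\section{Gradual Release with Known Utilities}\label{sec:informed}

Blind protocols face two restrictions: they cannot withdraw data, and they cannot evaluate it in advance. We now remove the second restriction and show that the first causes no loss. The schedule is constructed backward from the desired exchange.

\begin{theorem}\label{thm:informed}
Suppose that each utility is submodular or supermodular, where the type may differ between agents. Let $x^*$ be an exchange, and let $x^0$ be obtained from it by setting all off-diagonal entries to zero.
\begin{enumerate}
\item If $x^*$ is $\delta$-reciprocal, with $\delta>0$, there is a nondecreasing sequence of $2(n-1)\delta$-reciprocal exchanges from $x^0$ to $x^*$ in which each step raises one entry by at most $\delta/L$. It can be computed with $\operatorname{poly}(n,L,1/\delta)$ share queries at tolerance $\delta/(2n)$, if queries are allowed at arbitrary bundles.
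\item If $x^*$ is exactly reciprocal, there is a continuous nondecreasing path of exactly reciprocal exchanges from $x^0$ to $x^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Start at $x=x^*$. Call $j$ a \emph{candidate} if $x_{ij}>0$ for some $i\ne j$. While a candidate exists, estimate every surplus within $\delta$. Choose the candidate $j$ with the smallest estimate. Among the donors $i\ne j$ with $x_{ij}>0$, choose the one with the largest estimate. Lower $x_{ij}$ by $\min\{x_{ij},\delta/L\}$. This process reaches $x^0$ within $n^2\lceil L/\delta\rceil$ steps.

Agents who are not candidates have nonnegative surplus. Since the surpluses sum to zero, the minimum surplus is attained by a candidate. Before each step we therefore have
\[
\Delta_j\le\Delta_k+2\delta\quad\text{for all }k,
\qquad
\Delta_k\le\Delta_i+2\delta\quad\text{for all }k\ne j\text{ with }x_{kj}>0.
\]
Only column $j$ changes. For $k\ne j$, the change in $\Delta_k$ is thus the change in $c_{kj}$.

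If $u_j$ is submodular, $\Delta_i$ falls by at most $\delta$. All other shares in the column weakly rise and $u_j$ weakly falls, so no other surplus falls. The step consists of transfers from $i$ to $j$ and to donors $k$ with $x_{kj}>0$. If $u_j$ is supermodular, all shares in the column weakly fall, by at most $\delta$ in total. The step consists of transfers from other agents to $j$. In both cases Lemma~\ref{lem:balance} applies with $b=\Delta$. Reversing the sequence proves (1).

For (2), apply (1) with $\delta\to0$. Interpolate each sequence linearly, and parametrize it by the sum of the off-diagonal entries. The resulting paths have a common domain, are nondecreasing, and are $1$-Lipschitz in $\ell_1$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a nondecreasing path from $x^0$ to $x^*$. Every point of this path is a limit of exchanges whose surpluses tend to zero. By continuity, it is exactly reciprocal.
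\end{proof}

An exactly reciprocal and core-stable exchange exists for all continuous monotone utilities with Shapley sharing~\cite[Theorem~1]{ACGM}. Under the hypothesis of Theorem~\ref{thm:informed}, an informed platform can therefore lead the agents from no sharing to the core without withdrawing data and without ever leaving an agent with a surplus or a deficit.

\end{document}
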